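# Exact Rational Extrapolation of Tempered Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the conjugate Gaussian location model, each tempered posterior moment is a rational function of the inverse temperature, so finitely many temperatures determine it. We ask which other models have this property for all data sets, with a degree that does not depend on the data. Under smoothness, identifiability and tail conditions, we classify the one-parameter models in which a non-constant quantity has such a mean and variance. In a suitable coordinate, the likelihood must have Gaussian, gamma, beta or Pearson IV shape, and the prior must be a polynomial multiple of a conjugate one. We also determine all the quantities concerned. No exponential family is assumed, the degree is arbitrary, and neither the prior nor the quantity need be continuous. Under the same conditions in any dimension, first and second moments of degrees one and two force a conjugate model with a simple quadratic variance function.

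## 1 Introduction

Tempering joins a prior $p_0$ to a posterior $p_1$ through the densities $p_t\propto p_0L^t$, where $L$ is the likelihood and $t$ is an inverse temperature. Xi et al. (2025) observed that a tempered expectation $g(t)=\mathbb E_t[f]$ is analytic under mild conditions, so that its values for small $t$ determine $g(1)$. Their method, ELATE, fits a Gaussian process with a rational mean function to estimates of $g$. They choose this mean function because, in the Gaussian location model, the $k$th tempered moment is rational of degree at most $k$.

A rational function can be recovered from finitely many values, with an error proportional to the noise. General analytic continuation loses a fraction of the available digits (Trefethen, 2020; Brown and Grabovsky, 2024). It is therefore natural to ask *for which Bayesian models rational extrapolation is exact, whatever data are observed*.

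For regular one-parameter models we answer this completely for the pair formed by a mean and a variance (Theorem 1). There are four shapes of likelihood, and we describe every prior and every quantity that goes with them. Raising the degree admits new priors but no new likelihoods. In any dimension, we identify the form of the models that reproduce the Gaussian degrees for the first two moments (Theorem 2). We also give an obstruction at all degrees, which excludes logistic regression (Corollary 2).

Characterising a model by the form of its posterior expectations is an old idea. Diaconis and Ylvisaker (1979) characterised conjugate priors within exponential families by a linear posterior mean; see also Chou (2001). Alghamdi and Calmon (2021) showed that, under Gaussian noise, a polynomial posterior mean requires a Gaussian or degenerate prior. Morris (1982, 1983) found the six natural exponential families with quadratic variance function and computed their conjugate posterior moments. His recursion underlies the easier direction of our results, and Casalis (1996) found the multivariate families that appear in Theorem 2. Consonni and Veronese (1992) and Hassairi and Hamza (2012) gave Bayesian characterisations of quadratic and cubic variance functions among exponential families. Orbanz (2009) showed that closed-form updating forces an exponential family.

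Our hypothesis concerns the whole tempering path, whereas several of these results need only one sample size. In return, Theorem 1 treats the likelihood, the prior, the quantity and the degree all as unknown. To our knowledge, no such classification has been given before.

Section 2 states the results. Section 3 describes the resulting extrapolation rule and gives two illustrations, and Section 4 discusses limitations. Proofs are in Appendix A.

## 2 Theoretical Foundations for Exact Extrapolation

Let the parameter space $\mathcal X\subseteq\mathbb R^d$ be open and connected. An observation $y$ has density $p(y\mid x)=\exp\{\ell_y(x)\}$ with respect to a fixed measure. A data set is a finite list $y_1,\dots,y_n$, with repetitions allowed. It defines
$$
p_t(x)\propto p_0(x)\exp\Big\{t\sum_i\ell_{y_i}(x)\Big\},\qquad g(t)=\mathbb E_t[f].
$$

**Standing Assumption 1.**

(a) The prior density is positive almost everywhere on $\mathcal X$. Each $\ell_y$ is infinitely differentiable and bounded above, and $\mathbb E_0[e^{-\epsilon\ell_y}]<\infty$ for some $\epsilon=\epsilon(y)>0$.

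(b) Distinct parameters give distinct sampling distributions. For some $y_1,\dots,y_r$, the map $(\ell_{y_1},\dots,\ell_{y_r})$ is an embedding, meaning a homeomorphism onto its image with injective derivative.

The two bounds in (a) are the bounded likelihood and informative prior conditions of Xi et al. Part (b) holds for minimal natural exponential families, and for logistic regression with spanning covariates.

Let $\mathcal L$ be the linear span of the $\ell_y$, modulo constants. We do not assume that it has finite dimension. Functions equal almost everywhere are identified, and $f$ is called *admissible* if $\mathbb E_0[|f|^{1+\delta}]<\infty$ for some $\delta>0$.

**Definition 1 (Exactness).** An admissible $f$ is *exact of degree $k$* if, for every data set, $g$ agrees on $[0,1]$ with a ratio of polynomials of degree at most $k$. It is *exact* if this holds for some $k$.

Thus $f$ and $f^2$ are both exact when the tempered mean and variance of $f$ are rational, with degrees bounded over data sets.

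**Definition 2 (Pearson type).** A one-parameter model has *Pearson type* if there is a diffeomorphism $z:\mathcal X\to I$ for which $I$ and $\mathcal L$ are given by one row of this table.

| Shape | $I$ | Basis of $\mathcal L$ | $V(z)$ |
|---|---|---|---|
| Gaussian | $\mathbb R$ | $z,\ z^2$ | $1$ |
| Gamma | $(0,\infty)$ | $z,\ \log z$ | $z$ |
| Beta | $(0,1)$ | $\log z,\ \log(1-z)$ | $z(1-z)$ |
| Pearson IV | $\mathbb R$ | $\arctan z,\ \log(1+z^2)$ | $1+z^2$ |

In each row, $\mathcal L$ consists of the functions whose derivative is an affine function divided by $V$.

**Theorem 1 (One parameter, any degree).** *Let $d=1$, and let $f$ be non-constant with $f^2$ admissible. Then $f$ and $f^2$ are exact if and only if both of the following hold:*

1. *The model has Pearson type.*
2. *The prior density of $z$ is $P(z)e^{\lambda(z)}$, where $\lambda\in\mathcal L$ and $P$, $fP$, $f^2P$ are polynomials in $z$.*

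*In that case, every admissible $h$ for which $hP$ is a polynomial is exact of degree $\max\{\deg P,\deg hP\}$.*

The proof is in Appendix A.2. Exactness is first converted into a differential equation on the curve traced by the log-likelihoods, and this equation is continued to the Riemann sphere. For a suitable constant $c$, it says that $(f-c)p_t$ and $(f-c)^2p_t$ are each one derivative smoother than $p_t$. Since $p_t$ is the square of the first divided by the second, it can have no singularity on the curve. This leaves only the four rows of the table.

The coordinate $z$ is a ratio of two scores, so the likelihood determines it up to a Möbius transformation. In the Gaussian location model, for instance, the theorem allows precisely the priors that are a Gaussian density times a non-negative polynomial on the whole line.

In several dimensions we keep the degrees of the Gaussian example.

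**Theorem 2 (Any dimension, Gaussian degrees).** *Suppose that, for $k=1,2$, every polynomial in $x$ of degree $k$ is exact of degree $k$. Then there are a basis $\theta_1,\dots,\theta_d,\psi$ of $\mathcal L$, an element $\lambda\in\mathcal L$, and a symmetric matrix function*
$$
V(x)=a\,xx^\top+C(x),\qquad a\in\mathbb R,\quad C\text{ affine}, \tag{1}
$$
*invertible on $\mathcal X$, such that for all $(s,n)\in\mathbb R^d\times\mathbb R$,*
$$
\nabla(s\cdot\theta-n\psi)=V(x)^{-1}(s-nx),\qquad p_0\propto \frac{e^{\lambda}}{|\det V|}. \tag{2}
$$
*Conversely, suppose that (1) and (2) hold and that $(\theta,\psi):\mathcal X\to\mathbb R^{d+1}$ is a proper map. Then, for every $k$, each admissible polynomial of degree $k$ is exact of degree $k$.*

Properness means that preimages of compact sets are compact; it rules out boundary terms. Matrices of the form (1) are called *simple quadratic*.

**Corollary 1 (Natural exponential families).** *Let the model be a minimal natural exponential family.*

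*(a) If $d=1$ and some non-constant $f$ and its square are exact, then the family is one of the six of Morris (1982): normal, Poisson, gamma, binomial, negative binomial or generalised hyperbolic secant. All six occur.*

*(b) Let the family be full, with open natural parameter space. Let $x$ be the mean, with $|x|^2$ admissible. The hypothesis of Theorem 2 holds if and only if the prior is a Diaconis–Ylvisaker conjugate prior and the family has one of the $2d+4$ simple quadratic types of Casalis (1996).*

**Corollary 2 (Any dimension, any degree).** *Suppose that every coordinate of $x$ is exact. Let $\ell_{y_1},\dots,\ell_{y_r}$ be linearly independent in $\mathcal L$ and form an embedding. There is a rational map $\Phi$ such that, for all $u$ outside a proper algebraic subset of $\mathbb R^r$, the function $\sum_iu_i\ell_{y_i}$ has no stationary point other than $\Phi(u)$. In particular, in logistic regression with spanning covariates, no prior satisfying Standing Assumption 1 makes all the coefficients exact.*

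An exact posterior mean therefore requires a rational maximum likelihood estimator, a property studied by Huh (2014).

**Remark 1 (The variance is needed).** In a regular natural exponential family with a conjugate prior, the tempered expectation of the mean parameter has degree one (Diaconis and Ylvisaker, 1979). For $d=1$, a single non-constant exact quantity already forces $\dim\mathcal L=2$ (Lemma 6), but it does not force Pearson type.

**Remark 2 (One data set is not enough).** With prior $e^{-x}$ and a single Poisson count of zero, every power of $\cos x$ has a rational tempered expectation. Yet $\cos x$ does not have the form required by Theorem 1.

**Remark 3 (Generalised posteriors).** In the two theorems, the normalisation of $p(y\mid x)$ is used only to show that $\dim\mathcal L\ge d+1$. Both apply to loss-based posteriors when this inequality holds.

## 3 Extrapolation from Finitely Many Temperatures

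### 3.1 The Extrapolation Rule

Suppose that $g=A_0/B_0$ in lowest terms, with $\max\{\deg A_0,\deg B_0\}=k$. Choose any $2k+1$ distinct temperatures $t_i\in[0,1]$, however small, and solve the linear equations
$$
A(t_i)=g(t_i)B(t_i),\qquad \deg A,\ \deg B\le k .
$$
For any solution, $AB_0-A_0B$ has degree at most $2k$ and has $2k+1$ roots, so it vanishes. Hence $(A,B)$ is a scalar multiple of $(A_0,B_0)$, and a non-zero solution gives $g(1)=A(1)/B(1)$.

The system therefore has full rank, and $B_0(1)\neq0$. It follows that $A(1)/B(1)$ is a smooth function of the inputs near their true values. When $k$ is known, Monte Carlo estimates of the $g(t_i)$ with error $O_P(M^{-1/2})$ give an estimate of $g(1)$ with error of the same order.

### 3.2 Illustrations

**Example 1 (A non-conjugate prior).** Let $y_i\sim\mathcal N(x,1)$, with the moment prior $p_0\propto x^2e^{-x^2/2}$ of Johnson and Rossell (2010). For $f(x)=x$,
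$$
g(t)=\frac{a(a^2+3b)}{b(a^2+b)},\qquad a=tn\bar y,\quad b=1+tn .
$$
This attains the degree three given by Theorem 1.

**Example 2 (An exact mean outside the table).** For $x\in(0,1)$, put $\bar x=(1-x)/(1+x)$. The numbers $x$, $\bar x$ and $x\bar x$ sum to one; let them be the probabilities of three outcomes, with counts $n_1,n_2,n_3$. Take $p_0\propto(1-x)\bar x$ and $f=4x^2/(1-x^2)^2$.

The function $h=(1-x)\bar x^b$ satisfies $x^2h''=b(b+1)fh$. Two integrations by parts against $x^{a-1}$ give
$$
g(t)=\frac{a(a+1)}{b(b+1)},\qquad a=1+t(n_1+n_3),\quad b=1+t(n_2+n_3).
$$
In a model of Pearson type, each $d\ell_y$ is a rational differential in the ratio of two independent scores. Here one such ratio is $2x/(1-x^2)$. The substitution $x\mapsto-1/x$ fixes this ratio and changes the sign of $d\log x$, so the model does not have Pearson type. By Theorem 1, no permitted prior gives a non-constant quantity both an exact mean and an exact variance.

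## 4 Discussion

For regular one-parameter models, rational extrapolation of means and variances is exact for only four shapes of likelihood. Elsewhere a rational mean function of fixed degree is an approximation, and a non-parametric correction such as the one in ELATE has a bias to remove. Our results do not measure the size of that bias.

Two classifications remain incomplete. We have not listed the one-parameter models with an exact mean alone, and Example 2 shows that they go beyond posterior linearity. For $d>1$, we have only a necessary condition at arbitrary degree. A complete list there would have to include conjugate Gaussian linear regression and Wishart models.

## Appendix A: Proofs

Appendix A.1 translates exactness into differential equations. Theorems 1 and 2 are proved in Appendices A.2 and A.3, and the corollaries in Appendix A.4.

### A.1 Technical Lemmas

#### A.1.1 Joint Rationality

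A *frame* is an embedding $\Lambda:\mathcal X\to\mathbb R^r$ whose components form a basis, modulo constants, of the span of finitely many $\ell_y$. Any finite collection of log-likelihoods lies in the span of some frame.

**Lemma 1.** $\dim\mathcal L\ge d+1$.

*Proof.* Otherwise a frame spanning $\mathcal L$ has $r=d$ and an open image. We can then find distinct $x_0,x_1,x_2$ with $\Lambda(x_0)$ the midpoint of $\Lambda(x_1)$ and $\Lambda(x_2)$. This gives $p(y\mid x_0)^2=p(y\mid x_1)p(y\mid x_2)$ for all $y$. By Cauchy–Schwarz and identifiability, $p(\cdot\mid x_0)$ integrates to less than one, a contradiction. ∎

For an admissible $f$ and a frame $\Lambda$, put
$$
G(u)=\mathbb E_0[fe^{u\cdot\Lambda}]\big/\mathbb E_0[e^{u\cdot\Lambda}].
$$

**Lemma 2 (Joint rationality).**

*(a) If $f$ is exact of degree $k$, then $G=N/D$ near zero, for polynomials $N,D$ of degree at most $k$. The converse holds if $\Lambda$ spans $\mathcal L$.*

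*(b) For polynomials $N,D$, the equation $DG=N$ holds near zero if and only if*
$$
\mathbb E_0\big[f\cdot(D(\partial)\varphi)\circ\Lambda\big]=\mathbb E_0\big[(N(\partial)\varphi)\circ\Lambda\big]\quad\text{for all }\varphi\in C_c^\infty(\mathbb R^r). \tag{3}
$$

*Proof.* Let $\nu$ and $\mu$ be the images of $fp_0$ and $p_0$ under $\Lambda$. By Hölder's inequality, their Laplace transforms $\hat\nu,\hat\mu$ are holomorphic on a tube $|\operatorname{Re}u|<\epsilon$. Hence $DG=N$ near zero if and only if $D\hat\nu=N\hat\mu$ on $i\mathbb R^r$. By Fourier inversion this means $D(-\partial)\nu=N(-\partial)\mu$, which proves (b).

If $G=N/D$ in lowest terms, then $D(0)\neq0$. Otherwise $N=GD$ would vanish on an open piece of the complex zero set of an irreducible factor of $D$, and that factor would divide $N$. Now suppose that $\Lambda$ spans $\mathcal L$. Each data set has a vector $u$ with $g(t)=N(tu)/D(tu)$ for small $t$. This identity extends to $[0,1]$ because $g$ is analytic there, which proves the converse in (a).

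For the direct statement, a linear change of variables lets us take the components of $\Lambda$ to be log-likelihoods. Every $u\in\mathbb N^r$ is then a data set. Expand $G=\sum_jG_j$ into homogeneous polynomials. We use Kronecker's criterion: for each $u\in\mathbb N^r$, exactness gives a non-zero solution of
$$
\sum_{i=0}^kc_iG_{j-i}(u)=0\qquad(j>k).
$$
All minors of order $k+1$ of this system vanish on $\mathbb N^r$, hence identically. So there is a non-zero solution in polynomials $c_i(u)$. Taking homogeneous parts, we may assume that $c_i$ has degree $b+i$ for a fixed integer $b$. Then $(\sum_ic_i)G$ has no terms of degree above $b+k$, so $G$ is rational.

Write $G=N/D$ in lowest terms. The common complex zeros of $N$ and $D$ have codimension at least two and exclude the origin. So for $u$ outside a proper algebraic set, $N(tu)$ and $D(tu)$ are coprime and keep their degrees. Some $u\in\mathbb N^r$ lies outside that set, and therefore both degrees are at most $k$. ∎

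We call $(N,D)$ a *representation* of $f$ if $D\neq0$ and (3) holds. Taking $D=1$ in (3) shows that $G$ is constant only when $f$ is constant. For a representation with $k=\max\{\deg N,\deg D\}$, let $N^*$ and $D^*$ denote the homogeneous parts of degree $k$.

#### A.1.2 Differential Identities

**Lemma 3 (Stationary points).** *For almost every $x$, we have $f(x)D^*(u)=N^*(u)$ for all $u$ such that $\nabla(u\cdot\Lambda)(x)=0$.*

*Proof.* Each point of $\Lambda(\mathcal X)$ has a neighbourhood $O$ in which $\Lambda(\mathcal X)$ is the zero set of a submersion $\rho$. In (3), take $\varphi=\chi\,(c\cdot\rho)^k$ with $\chi\in C_c^\infty(O)$. On $\Lambda(\mathcal X)$,
$$
D(\partial)\varphi=k!\,\chi\,D^*(\nabla(c\cdot\rho)),
$$
and likewise for $N$. Since $\chi$ is arbitrary and $p_0>0$, the claim holds almost everywhere for $u=\nabla(c\cdot\rho)$. These vectors fill the normal space as $c$ varies, and it suffices to use a countable dense set of $c$. ∎

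Now let $r=d+1$, and write $\Lambda=(\theta,-\psi)$ and $u=(s,n)$. On an open set $J$ where $\theta$ is a coordinate system, let $w$ be the prior density with respect to $d\theta$. Put
$$
m=\nabla_\theta\psi,\qquad S=nm-\nabla_\theta=-e^{n\psi}\,\nabla_\theta\, e^{-n\psi}.
$$
The components of $S$ commute.

**Lemma 4 (Local form).** *Equation (3) implies that*
$$
D(S,n)[fw]=N(S,n)[w] \tag{4}
$$
*as distributions on $J$, identically in $n$. Conversely, if $\Lambda$ is proper and (4) holds on sets $J$ covering $\mathcal X$, then (3) holds.*

*Proof.* Let $\Lambda^{-1}(\operatorname{supp}\varphi)$ be a compact subset of $J$, and put $\phi_j=(\partial_{d+1}^j\varphi)\circ\Lambda$. For $i\le d$, the chain rule gives
$$
(\partial_i\partial_{d+1}^j\varphi)\circ\Lambda=\partial_{\theta_i}\phi_j+m_i\phi_{j+1}.
$$
Write $[n^j]$ for the coefficient of $n^j$. Induction on monomials shows that, for any polynomial $Q$ and distribution $h$,
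$$
\big\langle h,(Q(\partial)\varphi)\circ\Lambda\big\rangle=\sum_j\big\langle[n^j]\,Q(S,n)h,\ \phi_j\big\rangle .
$$
Since $\Lambda$ is an embedding, finitely many $\phi_j\in C_c^\infty(J)$ can be prescribed freely. So (3) for these $\varphi$ is equivalent to (4). If $\Lambda$ is proper, its image is closed, and a partition of unity reduces any test function to this case. ∎

We will use the following *translation rule*. If $\lambda=s_0\cdot\theta-n_0\psi$, then
$$
S[e^\lambda h]=e^\lambda\{(n+n_0)m-\nabla_\theta-s_0\}h .
$$
So a factor $e^\lambda$ can be removed from $w$ in (4) by translating the arguments of $N$ and $D$.

#### A.1.3 A Sufficient Condition

**Lemma 5.** *Let $(\theta,-\psi)$ be a proper frame spanning $\mathcal L$, with $\theta$ a local coordinate system everywhere. Suppose that $\nabla_\theta m=V(m)$ with $V$ of the form (1). Let $w=P(m)e^\lambda$ and $fw=P_1(m)e^\lambda$, where $\lambda\in\mathcal L$ and $P,P_1$ are polynomials of degree at most $k$. If $f$ is admissible, it is exact of degree $k$.*

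*Proof.* For a monomial $h(m)$ of degree $j$,
$$
S_ih=(n-aj)m_ih+\tilde h,
$$
where $\tilde h$ has degree at most $j$ and does not depend on $n$. Put $\Delta_k(n)=\prod_{j=0}^{k-1}(n-aj)$. By induction on $k$, each polynomial $h$ of degree at most $k$ satisfies $\Delta_kh=Q_h(S,n)[1]$ for some polynomial $Q_h$ of degree at most $k$.

Since the operators commute, $Q_P(S,n)[P_1]=Q_{P_1}(S,n)[P]$, and $Q_P\neq0$. The translation rule turns this into (4). Lemmas 4 and 2 complete the proof. ∎

### A.2 Proof of Theorem 1

For a model of Pearson type, take $d\theta=dz/V$ and $d\psi=z\,dz/V$, so that $m=z$. Then $\theta$ diverges at each finite endpoint of $I$, and $\psi$ diverges at each infinite endpoint. So the frame is proper. Also $w=Pe^{\lambda}V$, and $\log V\in\mathcal L$. Lemma 5 therefore gives sufficiency and the final statement of the theorem.

The rest of this section proves necessity.

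#### A.2.1 The Log-Likelihoods Span a Plane

**Lemma 6.** *If $d=1$ and $f$ is non-constant and exact, then $\dim\mathcal L=2$. On a frame spanning $\mathcal L$, the forms $N^*,D^*$ of any representation are linearly independent.*

*Proof.* Take any frame with $r\ge2$, and let $H_x=\{u:u\cdot\Lambda'(x)=0\}$. This hyperplane varies continuously and is not constant, so it takes infinitely many values. A non-zero polynomial vanishes on only finitely many hyperplanes. Lemma 3 therefore excludes $D^*=0$.

Suppose that $N^*=cD^*$. Then $f=c$ almost everywhere on the open set of $x$ for which $D^*$ does not vanish identically on $H_x$. For test functions localised over this set, (3) becomes
$$
\mathbb E_0\big[((N-cD)(\partial)\varphi)\circ\Lambda\big]=0 .
$$
Here $N-cD\neq0$, because $f$ is non-constant. The proof of Lemma 3 shows that the leading form of $N-cD$ vanishes on $H_x$ for $x$ in this set. Again $H_x$ takes finitely many values in total, a contradiction.

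Thus $N^*/D^*=A/B$, with $A,B$ coprime forms of positive degree. Let $\mathcal H$ be the set of hyperplanes on which some $A-cB$ vanishes. Each member determines its $c$, and each $c$ accounts for finitely many members. By Lemma 3, almost every $H_x$ lies in $\mathcal H$ or in a fixed finite set. So $\mathcal H$ is infinite.

Suppose that $r\ge3$. Two members of $\mathcal H$ with different $c$ meet in a subspace of codimension two contained in $\{A=B=0\}$. By coprimality there are finitely many such subspaces. Hence one of them, $K$, lies in infinitely many members. A member not containing $K$ would meet these in infinitely many distinct subspaces, so every member contains $K$.

The direction of $\Lambda'(x)$ therefore lies in the union of the projective line $\mathbb P(K^\perp)$ and a finite set. By continuity and connectedness it stays on the line. Then $u\cdot\Lambda$ is constant for all $u\in K$, which contradicts the definition of a frame. Hence $r=2$, and Lemma 1 gives $\dim\mathcal L=2$. ∎

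#### A.2.2 Continuation to the Riemann Sphere

Assume now that $f$ and $f^2$ are exact. Fix representations $(N,D)$ and $(\tilde N,\tilde D)$, regarded as polynomials on $\mathcal L$.

Let $\mathbb P$ be the sphere of lines in the complexification of $\mathcal L$. A basis $(\theta,-\psi)$ gives it the coordinate $m=s/n$. The point $\gamma(x)=H_x$ has coordinate $\psi'(x)/\theta'(x)$, in agreement with our earlier use of $m$. Changes of basis act by Möbius transformations, as in the theory of cubic variance functions (Letac and Mora, 1990; Hassairi and Letac, 2025).

The open set $U=\{\gamma'\neq0\}$ is non-empty. By Lemmas 3 and 6, $f=\Phi\circ\gamma$ on $U$, where $\Phi=N^*/D^*$ is a non-constant rational function. Likewise $\tilde N^*/\tilde D^*=\Phi^2$.

Let $Q$ be a form of degree $k$, and put $q(m)=Q(m,1)$. Then
$$
Q(S,n)h=n^kqh-n^{k-1}\big(q'h_\theta+\tfrac12q''m_\theta h\big)+\text{lower powers of }n .
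$$
Compare the coefficients of $n^{k-1}$ in (4), using $N^*=\Phi D^*$. Outside the preimage of a finite set $E\subset\mathbb P$, we obtain on $U$
$$
\Phi'(m)w_\theta+\tfrac12\Phi''(m)m_\theta w=R(m)w . \tag{5}
$$
Here $R=(N_{k-1}-\Phi D_{k-1})/D^*$, evaluated at $(m,1)$, and the subscripts denote homogeneous parts.

Include the zeros of $\Phi'$ in $E$. Then (5) is a non-singular linear differential equation, so $w$ is smooth and nowhere zero on $U\setminus\gamma^{-1}(E)$. The same equation holds for $\Phi^2$, with another rational function $\tilde R$. Subtracting $2\Phi$ times (5) leaves $(\Phi')^2m_\theta=\tilde R-2\Phi R$. Hence there are real rational functions $V\neq0$ and $\kappa$ such that
$$
m_\theta=V(m),\qquad w_\theta=\kappa(m)w\qquad\text{on }U\setminus\gamma^{-1}(E). \tag{6}
$$

Define the differentials
$$
\omega_u=\frac{(s-nm)\,dm}{V(m)},\qquad \pi=\exp\Big\{\int\frac{\kappa\,dm}{V}\Big\}\frac{dm}{V}.
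$$
On $U\setminus\gamma^{-1}(E)$, the first pulls back to $d(u\cdot\Lambda)$. The second, which may be multivalued, pulls back to the prior up to a locally constant factor. Both are obtained by analytic continuation from an arc, so they do not depend on the basis. In particular, (6) holds in every real basis, with suitable rational $V$ and $\kappa$.

For $\xi\in\mathbb P$, let $e(\xi)$ be the largest pole order at $\xi$ among the $\omega_u$, counting zeros as poles of negative order. At finite points $e(\xi)=\operatorname{ord}_\xi V$. At infinity $e(\infty)=3-\deg V$, where $\deg V$ is the order of growth of $V$. Therefore
$$
\sum_{\xi\in\mathbb P}e(\xi)=3. \tag{7}
$$

#### A.2.3 Removal of Singularities

Call a real basis *adapted* to $\xi$ if

- $m(\xi)\neq\infty$;
- $D^*(1,0)\tilde D^*(1,0)\neq0$;
- $c:=\Phi(\infty)$ differs from $\Phi(\xi)$.

These conditions exclude only finitely many directions for $\theta$, so adapted bases exist. In such a basis put $F=\Phi-c$. At $\xi$, the function $F$ is non-zero or has a pole.

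The functions $f-c$ and $(f-c)^2$ have the representations
$$
(N-cD,\ D)\qquad\text{and}\qquad(\tilde ND-2cN\tilde D+c^2D\tilde D,\ D\tilde D).
$$
In each pair, for every fixed $n$, the first polynomial has lower degree in $s$ than the second. Put $W_j=F^jwe^{-n\psi}$. Then (4) gives constant-coefficient equations
$$
A_j(\partial_\theta)W_j=B_j(\partial_\theta)W_0,\qquad \deg B_j<\deg A_j,\qquad j=1,2, \tag{8}
$$
where $B_j$ may be zero. These hold on a real arc, and so persist under analytic continuation, with $\partial_\theta=V\partial_m$.

**Lemma 7.** *At every $\xi\in\mathbb P$ we have $e(\xi)\ge0$. Moreover:*

*(a) If $e(\xi)=0$, then $\pi$, $\Phi\pi$ and $\Phi^2\pi$ are holomorphic at $\xi$.*

*(b) If $e(\xi)\ge1$ and $\pi=\varpi\,d\zeta$ in a local coordinate $\zeta$, then $d\log\varpi$ has a pole of order at most $e(\xi)$.*

*Proof.* Use a basis adapted to $\xi$, and write $e=e(\xi)$ and $b=\operatorname{ord}_\xi\kappa$. We first show that
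$$
b\ge\min\{0,e-1\}. \tag{9}
$$
Put $\mathcal D=V\partial_m+\kappa$. With $n=0$, equation (8) reads $A_1(\mathcal D)F=B_1(\mathcal D)1$. If (9) fails, then $\mathcal D$ adds exactly $b<0$ to the order of every non-zero meromorphic germ. So $B_1\neq0$, and
$$
\operatorname{ord}_\xi F+b\deg A_1=b\deg B_1 .
$$
This gives $F(\xi)=0$, a contradiction. If $e\ge1$, then (9) says that $\kappa$ is regular at $\xi$. In the coordinate $m$ we have $d\log\varpi=(\kappa-V')\,dm/V$, which proves (b).

Now let $e\le0$, and put $a=1-e$. After adding a constant to $\theta$, choose a local coordinate $\zeta$ with $\theta=\zeta^a$. The function $\psi$ is holomorphic in $\zeta$. By (9), $\kappa/V$ has at most a simple pole. So each $W_j$ is a convergent series
$$
W_j=\sum_{i\ge0}c_{ji}\,\theta^{\nu_j+i/a},\qquad c_{j0}\neq0 .
$$
Since $F$ does not vanish at $\xi$, we have $\nu_0-\nu_1=\nu_1-\nu_2\ge0$.

Let $\sigma_j$ be the least real part of an exponent outside $\mathbb N_0$ that occurs in $W_j$, with $\sigma_j=\infty$ if there is none. A constant-coefficient operator of order $q$ lowers this number by exactly $q$. Thus (8) gives
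$$
\sigma_1,\ \sigma_2\ \ge\ \sigma_0+1 .
$$

Suppose that $\sigma_0<\infty$. For $j=1,2$ we have $\sigma_j>\sigma_0\ge\operatorname{Re}\nu_j$, so $\nu_j\in\mathbb N_0$. Then $\nu_0=2\nu_1-\nu_2\ge\nu_1$ also lies in $\mathbb N_0$. Furthermore,
$$
W_j=\theta^{\nu_j}\big\{H_j(\theta)+O(\theta^{\sigma_0+1-\nu_0})\big\},\qquad j=1,2,
$$
with $H_j$ holomorphic and $H_j(0)\neq0$. It follows that
$$
W_0=\frac{W_1^2}{W_2}=\theta^{\nu_0}\frac{H_1^2}{H_2}+O(\theta^{\sigma_0+1}),
$$
which contradicts the definition of $\sigma_0$.

All three $W_j$ are therefore holomorphic in $\theta$. Comparing $W_0$ for $n=0$ and $n=1$ shows that $\psi$ is holomorphic in $\theta$, and hence so is $m=\psi_\theta$. But $m$ is a local coordinate at $\xi$, and $\theta=\zeta^a$. So $a=1$ and $e=0$. Holomorphy of the $W_j$ at $n=0$ gives (a). ∎

By (7) and symmetry under complex conjugation, some real point has $e\ge1$. Choose a real basis that places it at infinity, and write $z$ for the resulting coordinate $m$. By Lemma 7, $V$ is now a polynomial of degree at most two.

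Write $\pi=\varpi(z)\,dz$. Away from the roots of $V$, the rational function $\varpi'/\varpi$ has only simple poles, with positive integer residues. Collect the corresponding zeros of $\varpi$ in a real polynomial $P$, and write $\varpi=Pe^\lambda$. Lemma 7(b) at the roots of $V$ shows that $V\lambda'$ is a polynomial. At infinity it gives
$$
\deg(V\lambda')-\deg V+2\le3-\deg V,
$$
so $V\lambda'$ is affine.

By Lemma 7(a), $\Phi P$ and $\Phi^2P$ have poles only at roots of $V$. Since $V'$ is affine, we may multiply $P$ by a power of $V$ and adjust $\lambda$ to compensate. Then $P$, $\Phi P$ and $\Phi^2P$ are all polynomials.

#### A.2.4 Completion of the Proof

It remains to show that this description holds on all of $\mathcal X$, on a full interval, and with a single normalising constant.

Let $J$ be a component of $U$, with closure $\bar J$ in $\mathcal X$. On $\bar J$, the map $\gamma$ avoids every point with $e\ge1$. Otherwise some $u\cdot\Lambda=\int\omega_u$ would be unbounded near a point of $\mathcal X$. So on $\bar J$ the coordinate $z$ is finite, $V(z)\neq0$ and $\theta'\neq0$.

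By continuity, $z'=V(z)\theta'\neq0$ on $\bar J$. Thus $J$ is closed, and $J=\mathcal X$. It follows that $z$ is a diffeomorphism onto a subinterval of a component $I$ of $\{V\neq0\}\subseteq\mathbb R$.

Extend $\Lambda$ to $I$ by integrating the $\omega_u$, and extend the prior by zero. The extended map is an embedding and (3) is unchanged, so (4) still holds. The prior density on $I$ is $\beta(z)\varpi(z)$, where $\beta$ is a step function with finitely many jumps.

Suppose that $\beta$ jumps at $\xi\in I$. Use a basis adapted to $\xi$, with $\theta(\xi)=0$, and take $n=0$. Equation (8) holds for the analytic pair $(W_0,W_1)$ determined by $\pi$. It also holds, in distributions, for $(\beta W_0,\beta W_1)$. Subtracting gives
$$
A_1(\partial_\theta)[1_{\theta>0}W_1]=B_1(\partial_\theta)[1_{\theta>0}W_0].
$$
Integrate this $\deg A_1$ times from the left. The left side then vanishes at zero to the same order as $W_1$, while the right side vanishes to higher order than $W_0$. So $F(\xi)=0$, a contradiction. Hence $\beta$ is constant and $z(\mathcal X)=I$.

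After an affine change of $z$ and a rescaling of $V$, the pair $(V,I)$ is either a row of the table, or $(z^2,(0,\infty))$, or $(z(1+z),(0,\infty))$. The substitutions $z\mapsto1/z$ and $z\mapsto z/(1+z)$ turn the last two cases into the gamma and beta rows. The powers of $z$ or $1-z$ that they introduce can be absorbed into $e^\lambda$. This proves Theorem 1. ∎

### A.3 Proof of Theorem 2

Under (2) we have $\nabla_\theta=V\nabla_x$, $m=x$ and $w\propto e^\lambda$. The converse therefore follows from Lemma 5. We prove the direct statement.

#### A.3.1 First Moments

Fix a frame. By Lemma 2, the function $G$ of each coordinate $x_i$ is a non-constant ratio $N_i/D_i$ of coprime affine functions, with $D_i(0)=1$. If $D_i\neq D_j$, the sum of the two ratios has degree two in lowest terms, although $x_i+x_j$ is exact of degree one. So the denominators agree, and the vector of ratios is
$$
\frac{s_0+s(u)}{1+n(u)},
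$$
with $s$ and $n$ linear.

By Lemma 3 and continuity, $s(u)-n(u)x$ vanishes on the kernel of the surjection $u\mapsto\nabla(u\cdot\Lambda)(x)$. Hence there is a matrix $V(x)$ with
$$
V(x)\nabla(u\cdot\Lambda)(x)=s(u)-n(u)x . \tag{10}
$$

Let $W$ be the image of $u\mapsto(s(u),n(u))$. If $(v,c)\in W^\perp$ is non-zero, then $v\cdot s_0+c\neq0$; otherwise the function $v\cdot x+c$ would have $G=0$. Thus $\dim W^\perp\le1$. The matrix $V(x)$ is singular precisely when $(v,-v\cdot x)\in W^\perp$ for some $v\neq0$. So it is invertible outside at most one hyperplane.

Equation (10) now shows that $u\mapsto(s(u),n(u))$ is injective, so $r\le d+1$. With Lemma 1, this gives $\dim\mathcal L=d+1$. For a frame spanning $\mathcal L$ we have $W^\perp=0$, and $V$ is invertible everywhere.

Use $(s,n)$ as coordinates on $\mathcal L$. Then (10) is the first identity in (2). It shows that $\theta$ is a local coordinate system, that $m=x$, and that $V=\nabla_\theta^2\psi$ is symmetric. Equation (4) becomes $(1+n)xw=(s_0+S)w$, or
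$$
\nabla_\theta w=(s_0-x)w .
$$
Since $\mathcal X$ is connected, $w\propto e^{s_0\cdot\theta-\psi}$. This is the second identity in (2).

#### A.3.2 Second Moments

Let $f=x^\top Fx$, with $F$ symmetric and non-zero. By the translation rule, there are polynomials $N$ and $D\neq0$, of degree at most two, with
$$
D(S,n)[f]=N(S,n)[1].
$$
The highest power of $n$ gives $D^*(x,1)f(x)=N^*(x,1)$. After rescaling, this forces $D^*=n^2$ and $N^*=f(s)$.

Write $D=n^2+\alpha\cdot s+\beta n+\eta$. We have $S_i1=nx_i$ and $S_iS_j1=n^2x_ix_j-nV_{ij}$. The two remaining powers of $n$ give
$$
\operatorname{tr}(FV)=-(\alpha\cdot x+\beta)f+\text{an affine function}, \tag{11}
$$
$$
\alpha^\top V\nabla f=\eta f+\text{a constant}. \tag{12}
$$

By (11), $V$ is a polynomial matrix. The terms of degree at least two in $\operatorname{tr}(FV)$ equal $-a_ff$, where $a_f=\alpha\cdot x+\beta$. These terms are linear in $f$, so
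$$
(a_{f_1+f_2}-a_{f_1})f_1+(a_{f_1+f_2}-a_{f_2})f_2=0 .
$$
For coprime $f_1,f_2$, both affine factors must vanish. When $d\ge2$, any two non-zero quadratic forms are coprime to a common third, so $a_f$ does not depend on $f$. When $d=1$ this is immediate.

Consequently $V=-(\alpha\cdot x+\beta)xx^\top+C(x)$, with $C$ affine. The terms of degree four in (12) give $(\alpha\cdot x)^2f=0$. Hence $\alpha=0$, which proves (1). ∎

### A.4 Proofs of the Corollaries

*Proof of Corollary 1.* (a) Take $\theta$ to be the natural parameter and $\psi$ the cumulant function. Then $m$ is the mean and $V$ is the variance function. By Lemma 7, $V$ is a polynomial of degree at most three. By Appendix A.2.4, both endpoints of the range of $m$ have $e\ge1$.

Suppose that $\deg V=3$. Then $e(\infty)=0$, so both endpoints are finite roots of $V$. Thus $\theta$ ranges over $\mathbb R$ while the mean stays bounded, and the family has bounded support. The function $e^\psi$ is then entire of exponential type. Since $\psi$ is not affine, Hadamard's factorisation theorem shows that $e^\psi$ has a zero. There $m$ has a simple pole, and $m_\theta=V(m)$ forces $\deg V=2$, a contradiction.

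So $\deg V\le2$, and Morris's classification applies. Conversely, the normal family gives the first row of the table, Poisson and gamma the second, binomial and negative binomial the third, and the generalised hyperbolic secant the fourth. In each case take $f=z$ and a conjugate prior with enough moments.

(b) Consider the natural basis of $\mathcal L$ and the basis given by Theorem 2. In both, the elements stationary at $x$ form the line through $(x,1)$. The change of basis has all these vectors as eigenvectors, so it is scalar. Hence $V$ is proportional to the variance function, and the prior is conjugate.

For the converse, $\psi$ is lower semicontinuous and is infinite outside the open natural parameter space. So $(\theta,\psi)$ is proper, and Theorem 2 applies. ∎

*Proof of Corollary 2.* Apply Lemma 3 to each coordinate. By continuity, every stationary point satisfies $x_iD_i^*(u)=N_i^*(u)$. If all the $D_i^*$ are non-zero, take $\Phi_i=N_i^*/D_i^*$. If some $D_i^*$ is zero, stationary points occur only on the proper algebraic set $\{N_i^*=0\}$.

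In logistic regression an observation is a covariate–label pair. Choose linearly independent covariates $v_1,\dots,v_d$, each with both labels, and give these observations weights $u_i^\pm$. Their log-likelihoods form a frame. The stationary point satisfies $v_i^\top x=\log(u_i^+/u_i^-)$, which is not rational on any open set of weights. ∎
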